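\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\Hc}{H_{\circlearrowright}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\begin{frontmatter}

\title{Necessary and Sufficient Conditions for Clockwise Dissipativity of the Duhem Hysteresis Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which scalar Duhem operators admit a nonnegative storage function for the clockwise (CW) supply rate $y\dot u$. The slope functions are assumed to be locally Lipschitz, and the operator to be well posed on an open domain whose sections at fixed input are intervals. No anhysteresis function or intersecting function is required. The criterion consists of a sign condition, which is equivalent to the absence of cycles with negative supply, and the finiteness of an explicit expression, which is then the available storage. The usual CW input-output property is shown to be strictly weaker than dissipativity, and we identify the condition that separates the two. For nonnegative slope functions, an exact criterion is also obtained for the counterclockwise supply rate.
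\end{abstract}

\end{frontmatter}

\section{Introduction}

The orientation of a hysteresis loop tells whether energy is absorbed or produced during a cycle. Angeli \cite{Angeli} turned this observation into the notion of counterclockwise (CCW) input-output dynamics. Its clockwise (CW) counterpart, which is the relevant one for friction and plasticity, asks that every input $u$ and its output $y$ satisfy
\begin{equation}\label{cw}
\liminf_{T\to\infty}\int_0^T y\dot u\dd t>-\infty .
\end{equation}
For stability analysis one wants a storage function in the sense of Willems \cite{Willems}, that is, a finite function $H\ge0$ such that along all trajectories
\begin{equation}\label{diss}
H(y(T),u(T))-H(y(0),u(0))\le\int_0^T y\dot u\dd t .
\end{equation}

A Duhem operator has slope $f_1(y,u)$ when the input increases and slope $f_2(y,u)$ when it decreases. Ouyang, Andrieu and Jayawardhana \cite[Theorem 1]{OAJ} constructed a storage function for it under two structural hypotheses. First, $f_1-f_2$ is positive below and negative above the graph of an anhysteresis function $f_{an}$. Second, there is an intersecting function: a decreasing input brings every state above this graph onto it, and an increasing input does so for every state below it. When $f_{an}\equiv0$, they identified their function as the available storage.

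Sufficient conditions of the same kind for the CCW supply rate $u\dot y$ are given in \cite{JOA}, and both results are applied to feedback systems in \cite{OJ}. We refer to \cite{Ikhouane} for a survey of the model, to \cite{EP} for the thermodynamics of the Bouc--Wen case, and to \cite{VJP} for Duhem loops of mixed orientation. Recently Keulen, Jayawardhana and van der Schaft \cite{KJS} computed the available storage and required supply of backlash, leaving Duhem models for future work. We know of no earlier necessary and sufficient condition in terms of general $f_1$ and $f_2$.

This paper gives such a condition, assuming only the Lipschitz regularity, domain and well-posedness described in Section \ref{sec2}. It is expressed through the integral curves of $\max\{f_1,f_2\}$, which we call unloading curves.
\begin{itemize}
\item Theorem \ref{thm1} shows that all cycles have nonnegative supply if and only if $f_1-f_2$ never passes from negative to positive values along an unloading curve.
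\item Theorem \ref{thm2}, the main result, computes the available storage of every operator with this property. It thereby characterizes the existence of $H\ge 0$ in (\ref{diss}).
\item Theorem \ref{thm3} states exactly what must be added to (\ref{cw}) to obtain a storage function. Section \ref{gap} shows that (\ref{cw}) alone is not enough.
\end{itemize}
Under the first hypothesis of \cite{OAJ} alone, the criterion reduces to three elementary conditions (Proposition \ref{prop1}). When $f_1,f_2\ge0$, the method also gives an exact criterion for the supply rate $u\dot y$ (Proposition \ref{prop2}).

Three ideas are borrowed. The use of the area under a return branch as stored energy comes from \cite{JOA,OAJ}. Labelling unloading curves by an internal variable is classical in plasticity; see \cite{CO,Lucchesi} for free energies in that setting. Optimizing a line integral by comparing areas goes back to Miele \cite{Miele}.

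As an illustration, consider a mass $m\ddot x=F_{\rm ext}-y$, where $y$ is the output of the Duhem operator with input $x$ and
\[
f_{1}=\min\{1,\,1-y+2\sin(x-y)\},\qquad f_{2}=\min\{1,\,1+y-2\sin(x-y)\}.
\]
The set $\{f_1=f_2\}$ is not a graph over either axis, so \cite{OAJ} does not apply. In Section \ref{plast} we find that the available storage is $H=\frac12y^2+2-2\cos(x-y)$. The function $\frac12m\dot x^2+H$ then shows that the system is passive from $F_{\rm ext}$ to $\dot x$.

\section{Duhem operator and clockwise dissipativity}\label{sec2}

For $z\in\R$ put $z_+=\max\{z,0\}$ and $z_-=\min\{z,0\}$. States are written $(\sigma,\xi)$, where $\sigma$ is the output value and $\xi$ the input value. In phase plots the input is horizontal. The Duhem operator $y=\Phi(u,y_0)$ is given by
\begin{equation}\label{duhem}
\dot y=f_1(y,u)\dot u_++f_2(y,u)\dot u_-,\qquad y(0)=y_0 .
\end{equation}

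\medskip\noindent{\bf Standing assumptions.} The state space $D\subset\R^2$ is open, and $D_\xi=\{\sigma:(\sigma,\xi)\in D\}$ is a nonempty interval for each $\xi\in\R$. The functions $f_1,f_2:D\to\R$ are locally Lipschitz. For every locally absolutely continuous $u$ and every $y_0\in D_{u(0)}$, the solution of (\ref{duhem}) exists in $D$ for all $t\ge0$.
\medskip

Both $D=\R^2$ and the strips that arise for saturated outputs are allowed.

\begin{definition}
The operator $\Phi$ is \emph{CW} if (\ref{cw}) holds along every trajectory. It is \emph{CW dissipative} if some $H:D\to[0,\infty)$ satisfies (\ref{diss}) for every trajectory and every $T\ge0$.
\end{definition}

Inequality (\ref{diss}) says that $H(y(t),u(t))-\int_0^ty\dot u$ is nonincreasing. It therefore implies $\frac{\rm d}{{\rm d}t}H(y,u)\le y\dot u$ almost everywhere. The \emph{available storage} is
\[
H_a(\sigma,\xi)=\sup\Big\{-\int_0^Ty\dot u\dd t:\ T\ge0,\ u(0)=\xi,\ y=\Phi(u,\sigma)\Big\}.
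\]
By \cite[Theorem 1]{Willems}, a storage function exists if and only if $H_a$ is finite everywhere, and $H_a$ is then the smallest one. The same holds for any other supply rate. Our task is to evaluate $H_a$ from $f_1$ and $f_2$. Two families of models will serve as examples.

\subsection{Coleman--Hodgdon model}
For $\gamma>0$, $f_{an}\in C^1(\R)$ and locally Lipschitz $g$, the model of \cite{CH} has $D=\R^2$ and
\begin{equation}\label{ch}
f_1=g(\xi)+\gamma(f_{an}(\xi)-\sigma),\qquad f_2=g(\xi)-\gamma(f_{an}(\xi)-\sigma).
\end{equation}

\subsection{Elastic-plastic model with linear unloading}
Let $p=\xi-\sigma$ be the plastic strain, and let $h_2\le h_1$ be globally Lipschitz yield limits. On $D=\R^2$ we set
\begin{equation}\label{ep}
f_1=1-(\sigma-h_1(p))_+,\qquad f_2=1-(h_2(p)-\sigma)_+ .
\end{equation}
Here $f_1=f_2$ on the whole elastic range $h_2(p)\le\sigma\le h_1(p)$.

\section{Main result}

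We first introduce the unloading curves, a work function $P$ and a gain function $E$. Throughout,
\[
F=\tfrac12(f_1-f_2),\qquad f=\max\{f_1,f_2\}.
\]
As in \cite{OAJ}, the \emph{traversing function} $\omega_\Phi(\cdot,\sigma,\xi):\R\to\R$ takes the value $\sigma$ at $\xi$, solves $z'=f_1(z,\tau)$ for $\tau\ge\xi$, and solves $z'=f_2(z,\tau)$ for $\tau\le\xi$. It is the response to monotone inputs.

\subsection{Unloading curves}
An \emph{unloading curve} is a maximal solution in $D$ of $\ell'(\tau)=f(\ell(\tau),\tau)$. It may be defined only on a proper subinterval of $\R$. By the comparison principle,
\begin{equation}\label{comp}
\ell(\tau)\ge\omega_\Phi(\tau,\ell(\xi),\xi)\ \text{ for }\tau\ge\xi,\qquad
\ell(\tau)\le\omega_\Phi(\tau,\ell(\xi),\xi)\ \text{ for }\tau\le\xi .
\end{equation}

\begin{lemma}\label{lem1}
The unloading curves can be labelled as $Y(\cdot,c):I_c\to\R$, $c\in\R$, in such a way that:
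\begin{enumerate}
\item[(1)] the set $\Omega=\{(\tau,c):\tau\in I_c\}$ is open, and $Y$ is strictly increasing in $c$;
\item[(2)] $(\tau,c)\mapsto(Y(\tau,c),\tau)$ is a locally bi-Lipschitz homeomorphism of $\Omega$ onto $D$;
\item[(3)] there is $r\in C^1(\R)$ with $r(c)\in I_c$ for all $c$.
\end{enumerate}
\end{lemma}

The lemma is proved in \ref{appA}. We fix any such $Y$ and $r$. If all unloading curves are defined on $\R$ and $D=\R^2$, one may take $Y(0,c)=c$ and $r=0$. The \emph{label} of a state $(\sigma,\xi)$ is the number $c$ with $Y(\xi,c)=\sigma$. We write $\hat F(\tau,c)=F(Y(\tau,c),\tau)$.

\subsection{Work function $P$ and gain function $E$}
Let $\mu(\tau,c)=\limsup_{n\to\infty}n\,[Y(\tau,c+\frac1n)-Y(\tau,c)]$. This is a Borel version of $\partial_cY$, and on each compact subset of $\Omega$ it lies between two positive constants. On $\Omega$ define
\[
P(\xi,c)=\int_0^cY(r(s),s)r'(s)\dd s+\int_{r(c)}^\xi Y(\tau,c)\dd\tau,\qquad
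q(\xi,c)=\int_{r(c)}^\xi\mu(\tau,c)\dd\tau .
\]
The function $P$ is locally Lipschitz. The function $q$ is Borel and locally bounded, and it is continuous and strictly increasing in $\xi$. By Fubini's theorem there is a null set $N\subset\R$ such that, for $c\notin N$, the derivative $\partial_cY(\tau,c)$ exists for almost every $\tau$. Dominated convergence then gives
\begin{equation}\label{dP}
\partial_\xi P=Y\ \text{ on }\Omega,\qquad \partial_cP(\xi,c)=q(\xi,c)\ \text{ for all }c\notin N,\ \xi\in I_c .
\end{equation}

Let $C_+$ and $C_-$ be the open sets of labels whose curves meet $\{F>0\}$ and $\{F<0\}$, respectively. Put
\[
a(c)=\sup\{q(\tau,c):\hat F(\tau,c)>0\},\qquad b(c)=\inf\{q(\tau,c):\hat F(\tau,c)<0\},
\]
with $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. Rational $\tau$ suffice, so $a$ and $b$ are Borel. By freezing $\tau$ one sees that $a$ is locally bounded below on $C_+$ and that $b$ is locally bounded above on $C_-$. Hence the \emph{gain function}
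\[
E(c,c')=\begin{cases}
\int_c^{c'}a(s)\dd s&\text{if }c'>c\text{ and }[c,c']\subset C_+,\\[2pt]
0&\text{if }c'=c,\\[2pt]
-\int_{c'}^{c}b(s)\dd s&\text{if }c'<c\text{ and }[c',c]\subset C_-
\end{cases}
\]
takes values in $(-\infty,+\infty]$. We denote by $R(c)$ the set of $c'$ covered by these three cases. For a state $(\sigma,\xi)$ with label $c$, define
\begin{equation}\label{formula}
\Hc(\sigma,\xi)=P(\xi,c)+\sup\big\{E(c,c')-P(\xi',c'):\ c'\in R(c),\ \xi'\in I_{c'}\big\}.
\end{equation}
This is a supremum over two real parameters, and its value lies in $[0,\infty]$.

\begin{example}
The Dahl model has $f_{1,2}=\rho(1\mp\sigma/F_c)$ on $D=(-F_c,F_c)\times\R$, with $\rho,F_c>0$. Its unloading curves are
\[
Y(\tau,c)=F_c\,{\rm sgn}(\tau+c)\big(e^{\rho|\tau+c|/F_c}-1\big),\qquad|\tau+c|<(F_c/\rho)\ln2 .
\]
With $r(c)=-c$ we get $a=b=0$ and $E=0$. Thus $\Hc=P=\frac{F_c}{\rho}|\sigma|-\frac{F_c^2}{\rho}\ln(1+|\sigma|/F_c)$, which is the function found in \cite{OAJ}.
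\end{example}

\subsection{Characterization of clockwise Duhem operators}
The sign condition is the following.
\begin{description}
\item[(B)] There are no $c\in\R$ and $\tau_1<\tau_2$ in $I_c$ with $\hat F(\tau_1,c)<0<\hat F(\tau_2,c)$.
\end{description}
Equivalently, $a\le b$ on $\R$. If $F$ is $C^1$, then (B) implies $\partial_\xi F+f\,\partial_\sigma F\le0$ on $\{F=0\}$, and the strict inequality on that set implies (B).

A \emph{cycle} is a trajectory on $[0,T]$ whose initial and final states agree. Its \emph{supply} is $\int_0^Ty\dot u\dd t$. The first theorem characterizes cyclo-dissipativity, in the terminology of \cite{vdS}.

\begin{theorem}\label{thm1}
Under the standing assumptions, the following are equivalent:
\begin{enumerate}
\item[(i)] condition {\rm(B)} holds;
\item[(ii)] every cycle has nonnegative supply;
\item[(iii)] every cycle whose input increases once and then decreases once has nonnegative supply;
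\item[(iv)] inequality (\ref{cw}) holds along every trajectory that stays in a compact subset of $D$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm2}
Under the standing assumptions, {\rm(B)} implies $H_a=\Hc$ on $D$, infinite values included. The operator $\Phi$ is CW dissipative if and only if {\rm(B)} holds and $\Hc$ is finite on $D$. In that case $\Hc$ is the smallest storage function.
\end{theorem}

To compare CW dissipativity with (\ref{cw}) we need one more condition.
\begin{description}
\item[(C)] For each $c$, the function $E(c,\cdot)$ is bounded above on bounded subsets of $R(c)$.
\end{description}

\begin{theorem}\label{thm3}
Under the standing assumptions, $\Phi$ is CW dissipative if and only if it is CW and satisfies {\rm(C)}. In particular, if every unloading curve meets both $\{F>0\}$ and $\{F<0\}$, then $\Phi$ is CW if and only if it is CW dissipative.
\end{theorem}

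The three theorems are proved in \ref{appC}, using two lemmas from \ref{appB}.

We now specialize to the sign pattern considered in \cite{OAJ}.
\begin{description}
\item[(A)] There is a continuous $f_{an}:\R\to\R$, with graph in $D$, such that $F(\sigma,\xi)>0$ for $\sigma<f_{an}(\xi)$ and $F(\sigma,\xi)<0$ for $\sigma>f_{an}(\xi)$.
\end{description}
Put $W(\xi)=\int_0^\xi f_{an}(\tau)\dd\tau$. For $(\xi,c)\in\Omega$ put
\[
S(\xi,c)=\int_{\inf I_c}^{\xi}\big(Y(\tau,c)-f_{an}(\tau)\big)_+\dd\tau+\int_{\xi}^{\sup I_c}\big(f_{an}(\tau)-Y(\tau,c)\big)_+\dd\tau .
\]
This is an area between the unloading curve and the anhysteresis curve. It can be finite even if the two curves never meet. We write $D^+$ for the upper right Dini derivative.

\begin{proposition}\label{prop1}
Assume {\rm(A)}. Then $\Phi$ is CW dissipative if and only if
\begin{enumerate}
\item[(a)] $D^+f_{an}(\xi)\le f_1(f_{an}(\xi),\xi)$ for all $\xi$;
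\item[(b)] $\inf W>-\infty$;
\item[(c)] $S$ is finite on $\Omega$.
\end{enumerate}
Condition {\rm(a)} is equivalent to {\rm(B)}, and it implies
\begin{equation}\label{an}
H_a(Y(\xi,c),\xi)=W(\xi)-\inf W+S(\xi,c).
\end{equation}
If {\rm(c)} holds, then $\Phi$ is CW if and only if {\rm(a)} and {\rm(b)} hold.
\end{proposition}

\begin{proof}
Let $k(\tau)$ be the label of $(f_{an}(\tau),\tau)$. The function $k$ is continuous, and $\hat F(\tau,c)$ has the sign of $k(\tau)-c$. If $k$ is nonincreasing, (B) holds. Otherwise some compact interval contains arbitrarily close points $\tau_1<\tau_2$ with $k(\tau_1)<k(\tau_2)$. Since $\Omega$ is open, (B) then fails for a label between these two values. Moreover,
\[
Y(\xi+h,k(\xi+h))-Y(\xi+h,k(\xi))=f_{an}(\xi+h)-f_{an}(\xi)-hf_1(f_{an}(\xi),\xi)+o(h).
\]
By Lemma \ref{lem1}, (a) therefore means that $D^+k\le0$ everywhere, that is, that $k$ is nonincreasing. So (a) is equivalent to (B). By Theorem \ref{thm1}, $\Phi$ is not CW when (a) fails. We assume (a) from now on.

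We claim that $C_-=\{c:c>\inf k\}$. One inclusion is clear. If $c\notin C_-$, then $Y(\cdot,c)\le f_{an}$. Together with (\ref{comp}) this gives $\sup I_c=\infty$, and hence $c\le\inf k$. In the same way $C_+=\{c:c<\sup k\}$.

Let $(\xi,c)\in\Omega$ with $c\ge k(\xi)$. The second integral in $S$ vanishes. If $\tau<\xi$ and $k(\tau)<c$, then $\tau\in I_c$, because on $[\tau,\xi]$ the curve is trapped between $f_{an}$ and a traversing function. Thus $S(\xi,c)$ is the integral of $\mu$ over $\{(\tau,s):\tau<\xi,\ k(\tau)<s<c\}$. Integrating first in $\tau$ gives
\begin{equation}\label{fub}
S(\xi,c)=\int_{k(\xi)}^c\big(q(\xi,s)-b(s)\big)\dd s,
\end{equation}
where the integrand is nonnegative. A symmetric formula holds for $c\le k(\xi)$.

For fixed $c$, the function $W+S(\cdot,c)$ is either identically $+\infty$ or has derivative $Y(\cdot,c)$. Hence $W+S=P+K(c)$ with $K(c)\in(-\infty,\infty]$. If $\xi\in I_c$ and $k(\xi)<c'<c$, then (\ref{dP}) and (\ref{fub}) give
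\begin{equation}\label{KE}
K(c)=K(c')+E(c,c').
\end{equation}
Every compact interval in $C_-$ splits into finitely many intervals for which such a $\xi$ exists. By additivity and symmetry, (\ref{KE}) holds for all $c'\in R(c)$.

Suppose that $K(c)<\infty$. All terms in (\ref{KE}) are then finite, and (\ref{formula}) becomes
\[
\Hc=W(\xi)+S(\xi,c)-\inf\{W(\xi')+S(\xi',c'):c'\in R(c),\ \xi'\in I_{c'}\}.
\]
The infimum is at least $\inf W$. Conversely, fix $\xi'\in\R$. If $k(\xi')=c$, then $S(\xi',c)=0$. If $k(\xi')<c$, then $(k(\xi'),c]\subset R(c)$. For $c'$ slightly above $k(\xi')$ the value $S(\xi',c')$ is finite, and by (\ref{fub}) it tends to $0$ as $c'\downarrow k(\xi')$. The case $k(\xi')>c$ is symmetric. So the infimum equals $\inf W$.

Suppose that $K(c)=\infty$ and, say, $c>k(\xi)$. By (\ref{fub}), $E(c,c')\to\infty$ as $c'\downarrow k(\xi)$, while $P(\xi,c')$ stays bounded. So $\Hc=\infty$.

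In both cases Theorem \ref{thm2} gives (\ref{an}), and the dissipativity criterion follows. Finally, under (c) we have
\[
E(c,c')=K(c)-K(c')\le K(c)-W(r(c'))+P(r(c'),c').
\]
Hence (C) holds, and the last assertion follows from Theorem \ref{thm3}.
\end{proof}

\begin{remark}\label{rem1}
In \cite{OAJ} each traversing function meets the anhysteresis curve at a unique abscissa $\Lambda$, which lies to the left for states above the curve and to the right for states below it. This forces (a): otherwise a descending branch would leave the anhysteresis curve on its upper side and would have to meet it again. It also gives (c), with
\[
W+S=\int_0^\Lambda f_{an}(\tau)\dd\tau-\int_\xi^\Lambda\omega_\Phi(\tau,\sigma,\xi)\dd\tau .
\]
This is the function of \cite[Theorem 1]{OAJ}. Whenever (b) holds, it is therefore the available storage up to the constant $\inf W$.

The nonnegativity proof in \cite{OAJ} uses the sector condition $\xi f_{an}(\xi)\ge0$, which implies (b). The hypothesis $f_{an}(0)=0$ stated there does not suffice by itself, as Section \ref{chsec} shows.
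\end{remark}

The CCW supply rate is treated by reflection. Let $\tilde\Phi$ be the Duhem operator with output $\tilde y=-y$. Its slope functions are $-f_i(-\sigma,\xi)$.

\begin{proposition}\label{prop2}
Assume $f_1,f_2\ge0$. Then $\Phi$ has a nonnegative storage function for the supply rate $u\dot y$ if and only if $\tilde\Phi$ satisfies {\rm(B)} and the expression (\ref{formula}) for $\tilde\Phi$, with $P$ replaced by $P^*(\xi,c)=P(\xi,c)-\xi Y(\xi,c)$, is finite everywhere. The value of that expression at $(-\sigma,\xi)$ is then the available storage of $\Phi$ at $(\sigma,\xi)$ for this supply rate.
\end{proposition}

\begin{proof}
All the notation refers to $\tilde\Phi$. Since $u\dot y=\tilde y\dot u-\frac{\rm d}{{\rm d}t}(u\tilde y)$, Theorem \ref{thm1} shows that (B) is necessary, and (\ref{bal}) gives $u\dot y=\frac{\rm d}{{\rm d}t}P^*-q\dot c$. The proof of Theorem \ref{thm2} then applies once its final monotone move is replaced. We need a move from $(\xi_1,c')$ with supply at most $P^*(\xi',c')-P^*(\xi_1,c')$.

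Put $\ell=Y(\cdot,c')$ and $v=\ell(\xi')$, and let $\omega$ be the traversing function from $(\ell(\xi_1),\xi_1)$. The function $\ell$ is nonincreasing. By (\ref{comp}), $\omega$ therefore takes the value $v$ at some $\xi_2$ between $\xi_1$ and $\xi'$. The monotone move to $\xi_2$ has supply
\[
\int_{\xi_1}^{\xi_2}(\omega-v)\dd\tau-\xi_1(v-\ell(\xi_1))\le\int_{\xi_1}^{\xi'}(\ell-v)\dd\tau-\xi_1(v-\ell(\xi_1)).
\]
Here we used (\ref{comp}) and $\int_{\xi_2}^{\xi'}(\ell-v)\dd\tau\ge0$. The right-hand side equals $P^*(\xi',c')-P^*(\xi_1,c')$.
\end{proof}

\section{Examples}

\subsection{The Coleman--Hodgdon model}\label{chsec}
The model (\ref{ch}) satisfies (A), and (a) reads $g\ge f_{an}'$. Under this inequality, $z=Y(\cdot,c)-f_{an}$ satisfies
\[
z'=g-f_{an}'+\gamma|z|\ge\gamma|z| .
\]
Integration gives $S\le|\sigma-f_{an}(\xi)|/\gamma$, so (c) is automatic. Hence \emph{the model is CW if and only if it is CW dissipative, and this happens if and only if $g\ge f_{an}'$ and $\inf W>-\infty$.}

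An intersecting function need not exist. From $z(\xi)>0$, a decreasing input reaches the anhysteresis curve only if $z(\xi)\le\int_{-\infty}^\xi e^{\gamma(\xi-s)}(g-f_{an}')(s)\dd s$. This bound is finite when, for instance, $(g-f_{an}')(s)=e^{-s^2}$. On the other hand, for $f_{an}(\xi)=-\xi$ and $g=0$ an intersecting function exists and $f_{an}(0)=0$, but (b) fails and the operator is not CW.

\subsection{The elastic-plastic model}\label{plast}
For (\ref{ep}) we have $f\equiv1$. Take $Y=\tau+c$ and $r=0$, so that $c=-p$. Then $C_\pm=\R$ and
\[
P=\tfrac12(\sigma^2-c^2),\quad q=\xi,\quad a(c)=h_2(-c)-c,\quad b(c)=h_1(-c)-c .
\]
Condition (B) holds, and Theorem \ref{thm2} gives
\[
H_a=\tfrac12\sigma^2+\max\Big\{\sup_{p'\ge p}\Big(-\int_p^{p'}h_1(s)\dd s\Big),\ \sup_{p'\le p}\int_{p'}^ph_2(s)\dd s\Big\}.
\]
By Theorem \ref{thm3}, the model is CW if and only if $\int_0^ph_1$ is bounded below for $p\ge0$ and $\int_0^ph_2$ is bounded below for $p\le0$. The choice $h_1=h_2=2\sin p$ gives the example of the Introduction.

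\subsection{A clockwise operator without a storage function}\label{gap}
On $\R^2$ let $f_{an}(\xi)=\xi-\tanh\xi$ and
\[
f_1=\min\{1,\,1+f_{an}(\xi)-\sigma\},\qquad f_2=\min\{1,\,1-f_{an}(\xi)+\sigma\}.
\]
These functions are globally Lipschitz, and (A), (a) and (b) hold. We use the label $c=\sigma-\xi$. By (\ref{an}), $H_a$ is finite for $|c|<1$ and infinite for $|c|>1$. So $\Phi$ is not CW dissipative.

We show that $\Phi$ is nevertheless CW. A trajectory that ever has $|c|<1$ satisfies (\ref{cw}), since $H_a$ is finite at that time. By symmetry it remains to treat trajectories with $z=c-1\ge0$ for all $t$. Along these,
\[
\dot z=-(z+1+\tanh u)\dot u_+\le0 .
\]
Fix $T$, and let $m=\min_{[0,T]}u$ be attained at $t_1$. For $t\in[t_1,T]$ put $v(t)=\int_{t_1}^t\dot u_+\ge u(t)-m$. Integrating $\frac{\rm d}{{\rm d}t}(ze^v)=-e^v(1+\tanh u)\dot u_+$ gives
\[
z(0)\ge z(t_1)\ge\int_m^{u(T)}e^{\tau-m}(1+\tanh\tau)\dd\tau .
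\]
Let $x=u(T)-1$. If $m\le x$, the integral is at least $e^{x-m}(1+\tanh x)\ge e^{-m-3|x|}$. In all cases, therefore, $m\ge-3|x|-\ln(1+z(0))$.

Since $z$ is nonnegative and nonincreasing, integration by parts gives $\int_0^Tz\dot u\dd t\ge-z(0)(u(0)-m)$. As $y=u+1+z$, we obtain
\[
\int_0^Ty\dot u\dd t\ge\tfrac12u(T)^2-M(1+|u(T)|),
\]
with $M$ independent of $T$. This proves (\ref{cw}). Thus (C) cannot be dropped from Theorem \ref{thm3}.

\section{Conclusion}
For the locally Lipschitz Duhem operators of Section \ref{sec2}, CW dissipativity is equivalent to the sign condition (B) together with the finiteness of (\ref{formula}), and that formula is then the smallest storage function. Under (C), the same test decides the input-output property (\ref{cw}). When (C) fails there is no storage function, and we have characterized (\ref{cw}) only for trajectories that stay in compact subsets of $D$. Discontinuous slope functions, such as those of backlash, are not covered.

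\appendix

\section{Proof of Lemma \ref{lem1}}\label{appA}

Extend each unloading curve by $-\infty$ to the left of its domain and by $+\infty$ to the right. We claim that the set $\mathcal L$ of extended curves is totally ordered by the pointwise order. If two domains are disjoint, the curve with the left domain is the larger one.

Suppose instead that the domains $(p_1,e_1)$ and $(p_2,e_2)$ of two distinct curves overlap. By uniqueness we may assume $\ell_1<\ell_2$ on the overlap. If $e_1<e_2$, then by (\ref{comp}) the curve $\ell_1$ lies, near $e_1$, between a traversing function and $\ell_2$. Since the sections of $D$ are intervals, it stays in a compact subset of $D$, which contradicts maximality. So $e_2\le e_1$. The same argument, applied to $\ell_2$ near $p_2$, gives $p_2\le p_1$. Thus $\ell_1\le\ell_2$ on $\R$, which proves the claim.

Give $\mathcal L$ the order topology. The set $\mathcal L_\xi$ of curves that are finite at $\xi$ is order-convex, and $\ell\mapsto\ell(\xi)$ is an order isomorphism of $\mathcal L_\xi$ onto the open interval $D_\xi$. Hence $\mathcal L_\xi$ is open and this map is a chart. The charts with rational $\xi$ cover $\mathcal L$. The transition maps are flow maps of $\ell'=f(\ell,\tau)$, so they are increasing and locally bi-Lipschitz.

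The set $D$ is connected, since a single traversing curve meets all its sections. The map from $D$ onto $\mathcal L$ that sends a state to its unloading curve is continuous, by continuous dependence on initial data. So $\mathcal L$ is a connected, separable, linearly ordered space without endpoints. By Cantor's characterization of the real line, it is order-isomorphic to $\R$.

We can therefore choose a strictly increasing sequence $(\ell_n)_{n\in\mathbb Z}$, unbounded in both directions, such that each order interval $[\ell_n,\ell_{n+1}]$ lies in some $\mathcal L_{\xi_n}$. Give $\ell\in[\ell_n,\ell_{n+1}]$ the label
\[
c=n+\frac{\ell(\xi_n)-\ell_n(\xi_n)}{\ell_{n+1}(\xi_n)-\ell_n(\xi_n)} .
\]
This defines an increasing bijection $\mathcal L\to\R$ that is locally bi-Lipschitz in every chart. The flow of $\ell'=f(\ell,\tau)$ has an open domain and is locally Lipschitz, both forward and backward. This gives (1) and (2).

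Since $\Omega$ is open, constant functions $r$ satisfy (3) locally. Each $I_c$ is convex, so a smooth partition of unity gives a global $r$. \qed

\section{Evolution of the label}\label{appB}

\begin{lemma}\label{lem2}
The label $c(t)$ of a trajectory is locally absolutely continuous, and for almost every $t$
\begin{align}
\dot c&=\theta(t)\,\big(F(y,u)_-\,\dot u_+-F(y,u)_+\,\dot u_-\big),\label{sign}\\
y\dot u&=\tfrac{\rm d}{{\rm d}t}P(u,c)-q(u,c)\,\dot c .\label{bal}
\end{align}
While the state is in a given compact subset of $D$, the factor $\theta(t)$ lies between two positive constants that depend only on that subset.
\end{lemma}

\begin{proof}
Absolute continuity follows from Lemma \ref{lem1}. Since $\partial_\tau Y=f(Y,\tau)$ is continuous, for almost every $t$ we have
\[
Y(u(t),c(t+h))-Y(u(t),c(t))=\big(\dot y-f(y,u)\dot u\big)h+o(h).
\]
The identities $f_1=f+2F_-$ and $f_2=f-2F_+$ give $\dot y-f\dot u=2(F_-\dot u_+-F_+\dot u_-)$. As $Y$ is increasing and locally bi-Lipschitz in $c$, we obtain (\ref{sign}).

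The derivative of an absolutely continuous function vanishes almost everywhere on the preimage of a null set. So for almost every $t$, either $c(t)\notin N$ or $\dot c(t)=0$. By (\ref{dP}) in the first case and the Lipschitz property in the second,
\[
P(u(t),c(t+h))-P(u(t),c(t))=q\dot c\,h+o(h).
\]
Continuity of $\partial_\xi P=Y$ gives $P(u(t+h),c(t+h))-P(u(t),c(t+h))=y\dot u\,h+o(h)$. Adding the two expansions proves (\ref{bal}).
\end{proof}

\begin{lemma}\label{lem3}
Assume {\rm(B)}, and fix an initial state with label $c_0$. The labels that can be reached from it are exactly those in $R(c_0)$. For $c'\in R(c_0)$, the supremum of $\int_0^Tq(u,c)\dot c\dd t$ over all $T\ge0$ and all trajectories from that state with $c(T)=c'$ equals $E(c_0,c')$.
\end{lemma}

\begin{proof}
We treat $c'\le c_0$. For $c'>c_0$, exchange $C_-$ with $C_+$, $b$ with $a$, and the two directions of the input.

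\emph{Step 1: reachable labels lie in $R(c_0)$.} Let $c(T)=c'<c_0$, and suppose that some $s\in[c',c_0]$ is not in $C_-$. Then $\hat F(\cdot,s)\ge0$. Near any time $t_0$ with $c(t_0)=s$, equation (\ref{sign}) and the Lipschitz property of $\hat F$ give, for some $L$,
\[
\dot c\ge-L|\dot u|\,|c-s| .
\]
If $c'<s$, let $t_0$ be the last such time in $[0,T]$. By Gronwall's lemma, $s-c$ cannot become positive just after $t_0$, a contradiction. If $c'=s$, let $t_0$ be the first such time. By Gronwall's lemma, the positive quantity $c-s$ cannot reach zero at $t_0$, again a contradiction. So $[c',c_0]\subset C_-$.

\emph{Step 2: upper bound.} Let $M\ge\sup_{[0,T]}|q(u,c)|$, and put $b_M=\max\{-M,\min\{b,M\}\}$. We use (\ref{sign}). Where $\dot c<0$ we have $F<0$, so $q\ge b(c)$ and hence $q\ge b_M(c)$. Where $\dot c>0$ we have $F>0$, so $q\le a(c)\le b(c)$ and hence $q\le b_M(c)$. Thus $q\dot c\le b_M(c)\dot c$ almost everywhere. Since $b_M$ is bounded and Borel, a change of variables gives
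\begin{equation}\label{trunc}
\int_0^Tq\dot c\dd t\le\int_{c(0)}^{c(T)}b_M(s)\dd s ,
\end{equation}
whatever the order of $c(0)$ and $c(T)$. If $c'=c_0$, the right-hand side is $0$. If $c'<c_0$, then $b$ is bounded above on $[c',c_0]\subset C_-$. For large $M$ we then have $b_M\ge b$ on this interval, so the right-hand side is at most $E(c_0,c')$.

\emph{Step 3: the bound is approached.} The case $c'=c_0$ is trivial, so let $c'<c_0$ with $[c',c_0]\subset C_-$. Enumerate the segments $\{\tau_j\}\times J_j$ contained in the open set $\{\hat F<0\}$, where $\tau_j$ is rational and $J_j$ is a compact interval with distinct rational endpoints. For large $n$ the intervals $J_1,\dots,J_n$ cover $[c',c_0]$. The step functions
\[
\rho_n(s)=\min\{\tau_j:j\le n,\ s\in J_j\}
\]
satisfy $q(\rho_n(s),s)\downarrow b(s)$ for every $s\in[c',c_0]$, and each function $q(\rho_n(\cdot),\cdot)$ is bounded. By monotone convergence,
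\begin{equation}\label{mono}
-\int_{c'}^{c_0}q(\rho_n(s),s)\dd s\longrightarrow E(c_0,c').
\end{equation}

Fix $n$. Choose $c_0=s_0>s_1>\dots>s_m=c'$ such that $\rho_n$ has a constant value $\zeta_i$ on $(s_i,s_{i-1})$. The closure of the graph of $\rho_n$ lies in finitely many of the segments. So for small $\epsilon>0$, all the boxes $Q_i=[\zeta_i,\zeta_i+\epsilon]\times[s_i,s_{i-1}]$ lie in $\{\hat F<0\}$.

We build a unit-speed input in $m$ stages. Stage $i$ starts with label $s_{i-1}$. The input moves monotonically to $\zeta_i$ and then oscillates between $\zeta_i$ and $\zeta_i+\epsilon$. The stage ends as soon as the label equals $s_i$.

During an increasing move, $\dot c\le0$ by (\ref{sign}), and $u\le\zeta_i+\epsilon$. Now consider a decreasing move that starts with a label $s\in[s_i,s_{i-1}]$. It takes place to the right of $\zeta_i$, where $\hat F(\cdot,s)\le0$ by (B). There $Y(\cdot,s)$ solves $z'=f_2(z,\tau)$, so by uniqueness the label stays equal to $s$. By induction over the moves, the label never increases.

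Each complete upstroke of the oscillation lies in $Q_i$, and by (\ref{sign}) it lowers the label by at least a fixed positive amount. So every stage ends in finite time, and $c'$ is reached. Since $q$ increases in its first argument,
\[
\int_0^Tq\dot c\dd t\ge-\sum_{i=1}^m\int_{s_i}^{s_{i-1}}q(\zeta_i+\epsilon,s)\dd s .
\]
Let $\epsilon\to0$ and then $n\to\infty$. By (\ref{mono}), the supremum is at least $E(c_0,c')$.
\end{proof}

\section{Proofs of Theorems \ref{thm1}, \ref{thm2} and \ref{thm3}}\label{appC}

Integrating (\ref{bal}) gives
\begin{equation}\label{energy}
-\int_0^Ty\dot u\dd t=P(u(0),c(0))-P(u(T),c(T))+\int_0^Tq\dot c\dd t .
\end{equation}
We call the left-hand side the extracted energy.

\begin{proof}[Proof of Theorem \ref{thm1}]
Assume (i). For a cycle, (\ref{energy}) and (\ref{trunc}) give (ii). For a trajectory in a compact subset of $D$, the quantities $P$, $c$ and $q$ are bounded. So (\ref{trunc}) holds with $M$ independent of $T$, and (\ref{energy}) gives (iv). Clearly (ii) implies (iii). Also (iv) implies (iii), because a cycle with negative supply can be repeated indefinitely.

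Assume (iii). Suppose that a solution $z$ of $z'=f_2(z,\tau)$ on $[\tau_1,\tau_2]$ has
\[
F(z(\tau_1),\tau_1)<0<F(z(\tau_2),\tau_2).
\]
The function $h(\tau)=\omega_\Phi(\tau_2,z(\tau),\tau)$ is continuous on $[\tau_1,\tau_2]$. For $\tau$ slightly larger than $\tau_1$ we have $z(\tau)>\omega_\Phi(\tau,z(\tau_1),\tau_1)$, and so $h(\tau)>h(\tau_1)$. For $\tau$ slightly smaller than $\tau_2$,
\[
h(\tau)-h(\tau_2)=2F(z(\tau_2),\tau_2)(\tau_2-\tau)+o(\tau_2-\tau)>0 .
\]
We can thus choose $v$ with $\max\{h(\tau_1),h(\tau_2)\}<v<\max h$. Let $(\xi_1,\xi_2)$ be a component of $\{h>v\}$, so that $h(\xi_1)=h(\xi_2)=v$.

Put $w=\omega_\Phi(\cdot,z(\xi_1),\xi_1)$. Distinct solutions of $w'=f_1(w,\tau)$ do not meet. Hence $w(\xi_2)=z(\xi_2)$, and $w<z$ on $(\xi_1,\xi_2)$. The input that goes from $\xi_1$ to $\xi_2$ and back therefore produces a cycle with supply $\int_{\xi_1}^{\xi_2}(w-z)\dd\tau<0$. This contradicts (iii).

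Consequently, $F\le0$ along the right-maximal solution of $z'=f_2(z,\tau)$ from any point where $F<0$. This solution also solves $z'=f(z,\tau)$. It leaves every compact subset of $D$, so it is the whole part of the unloading curve to the right of that point. This is (B).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Assume (B), and let $(\sigma,\xi)$ have label $c$. By (\ref{energy}) and Lemma \ref{lem3}, a trajectory from this state that ends at $(\xi',c')\in\Omega$ has $c'\in R(c)$ and
\begin{equation}\label{upper}
-\int_0^Ty\dot u\dd t\le P(\xi,c)+E(c,c')-P(\xi',c').
\end{equation}
So $H_a\le\Hc$.

Conversely, fix $c'\in R(c)$, $\xi'\in I_{c'}$ and a real number $e<E(c,c')$. Lemma \ref{lem3} gives a trajectory that ends at some $(\xi_1,c')$ and extracts at least $P(\xi,c)+e-P(\xi_1,c')$. Continue it by moving the input monotonically to $\xi'$. By (\ref{comp}), in either direction this move has supply
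\[
\int_{\xi_1}^{\xi'}\omega_\Phi(\tau,Y(\xi_1,c'),\xi_1)\dd\tau\le\int_{\xi_1}^{\xi'}Y(\tau,c')\dd\tau=P(\xi',c')-P(\xi_1,c').
\]
The total extracted energy is at least $P(\xi,c)+e-P(\xi',c')$. So $H_a\ge\Hc$.

If a storage function exists, then every cycle has nonnegative supply, and (B) holds by Theorem \ref{thm1}. The remaining assertions follow from the theorem of Willems recalled in Section \ref{sec2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Let $\Phi$ be CW dissipative. It is CW by (\ref{diss}). By Theorem \ref{thm2}, $\Hc$ is finite, and (\ref{formula}) gives
\[
E(c,c')\le\Hc(Y(\xi,c),\xi)-P(\xi,c)+P(r(c'),c').
\]
The right-hand side is continuous in $c'\in\R$, so (C) holds.

Conversely, let $\Phi$ be CW and satisfy (C). Then (B) holds by Theorem \ref{thm1}.

We first show that $P(\xi',s)$ is bounded below when $s$ ranges over a bounded set and $\xi'\in I_s$. By compactness it suffices to consider an interval $[c_1,c_2]$ of labels whose curves are all defined at a common abscissa $\xi$. By (\ref{comp}) and the monotonicity of $\omega_\Phi$ in its second argument,
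\[
P(\xi',s)-P(\xi,s)\ge\int_\xi^{\xi'}\omega_\Phi(\tau,Y(\xi,c_j),\xi)\dd\tau,
\]
with $j=1$ if $\xi'\ge\xi$ and $j=2$ if $\xi'\le\xi$. The right-hand side is bounded below, by (\ref{cw}) applied to the two inputs $u(t)=\xi\pm t$.

Now suppose that $H_a=\infty$ at a state with label $c$. Take trajectories from this state whose extracted energy tends to infinity, and let $(\xi_n,c_n)\in\Omega$ be their endpoints. By (\ref{upper}),
\[
E(c,c_n)-P(\xi_n,c_n)\to\infty .
\]
Condition (C) and the lower bound on $P$ force $|c_n|\to\infty$. By symmetry, and after passing to a subsequence, we may assume $c_n\to-\infty$. Then $(-\infty,c]\subset C_-$.

For $s<c$ the value $E(c,s)$ is finite by (C), and $E(s,c_n)=E(c,c_n)-E(c,s)$ for large $n$. By Theorem \ref{thm2}, $H_a=\infty$ at every state with label less than $c$. So for large $n$, the $n$th trajectory extracts at least one unit of energy and ends at a state where $H_a=\infty$.

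The argument can be repeated from that state, and so on indefinitely. By rate independence each piece can be run in unit time. The concatenated input violates (\ref{cw}), a contradiction. Hence $H_a$ is finite and $\Phi$ is CW dissipative.

Finally, let $C_+=C_-=\R$ and let $\Phi$ be CW. Then $a\le b$ by Theorem \ref{thm1}, with $a$ locally bounded below and $b$ locally bounded above. So both are locally bounded, and (C) holds.
\end{proof}

\end{document}
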